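# Spectral Gap of Hamiltonian Monte Carlo for Non-smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo (HMC) is valued for moving ballistically where other Metropolis algorithms diffuse. Its existing spectral theory requires a smooth potential, yet it is routinely applied to potentials with kinks. Liu and Tong (2026) bounded the spectral gap of two diffusive Metropolis algorithms for such targets and left HMC open. In this work, we study HMC for log-concave targets with Poincaré constant $C_{\rm PI}$, whose potential is the sum of an $M$-smooth and an $L$-Lipschitz function. We show that leapfrog HMC can lose its advantage completely: on an explicit target, every random choice of step size and trajectory length needs $\Omega(L^2C_{\rm PI})$ subgradient evaluations per relaxation time. In contrast, if the force is applied at a uniformly random time within each step, a mixture of HMC and random-walk moves needs only $O\big(((L^2+Md)C_{\rm PI})^{3/4}\big)$ evaluations. The exponent $3/4$ is optimal over all state-independent placements of the kicks, for integration times up to a constant multiple of $\sqrt{C_{\rm PI}}$.

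## 1 Introduction

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) is the Metropolis algorithm behind much of modern Bayesian computation. Its proposals follow a numerical solution of Hamilton's equations, and so avoid the diffusive behavior of Random-Walk Metropolis (RWM) and the Metropolis-adjusted Langevin algorithm (MALA). For a log-concave target, exact kinetic dynamics relax in time of order $\sqrt{C_{\rm PI}}$, against $C_{\rm PI}$ for the Langevin diffusion (Lu and Wang, 2022; Cao et al., 2023; Eberle and Lörler, 2024). Bou-Rabee (2026) recently proved a square-root acceleration for the Metropolized algorithm when the Hessian of the potential is Lipschitz.

However, $\ell_1$ penalties, hinge losses and quantile losses have discontinuous gradients. Dinh et al. (2024) observed that a leapfrog step across a kink makes an energy error of first order in the step size. It has remained unclear how these errors accumulate, and whether any acceleration survives the Metropolis correction.

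For an $m$-strongly convex potential with a smooth and a Lipschitz part, Liu and Tong (2026) proved that RWM relaxes in $O(d(M+L^2)/m)$ steps. They obtained a weaker bound for MALA and proposed HMC as a further problem. Proximal samplers achieve a dependence of order $L^2C_{\rm PI}$ on the Lipschitz part (Gopi et al., 2022; Fan et al., 2023). Better dependence is available with additional oracles, such as a restricted Gaussian oracle (Liu and Chewi, 2026) or proximal maps and a warm start (Sun, 2026).

In this work, we measure a Metropolis algorithm by its *cost*, the expected number of evaluations per iteration divided by the spectral gap. We prove three results.

1. HMC with random kick times, mixed over scales and with RWM, has cost $O(((L^2+Md)C_{\rm PI})^{3/4})$ (Theorem 4.2). This concerns the full spectral gap, involves no logarithms, and is dimension-free for Lipschitz potentials.
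2. Leapfrog HMC has worst-case cost $\Omega(L^2C_{\rm PI})$, however its step size and length are randomized (Theorem 4.4).
3. For integration times up to $c\sqrt{C_{\rm PI}}$, no state-independent choice of kick times improves the exponent $3/4$ (Theorem 4.5).

The exponents have a simple explanation. In time $T=\sqrt{C_{\rm PI}}$, a trajectory with step size $h$ may cross $LT$ kinks, each causing an energy error $hL$. If the errors add up, $(LT)^2$ steps are needed. If they form a martingale, $(LT)^{3/2}$ steps suffice.

Several ingredients have earlier sources. Random force evaluation appears in the randomized midpoint method (Shen and Lee, 2019) and in the HMC integrators of Bou-Rabee and Marsden (2025), both for smooth potentials. Our use of Bochner's formula follows the works on exact dynamics cited above. Qin (2026) used random step sizes to obtain a full spectral gap for MALA. The orbits behind Theorem 4.4 are accelerator modes of a sawtooth map, a phenomenon known from Hamiltonian chaos (Chirikov, 1979; de Simoi and Dolgopyat, 2012).

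Section 2 introduces the algorithms and the targets. Section 3 develops a frequency approach to the spectral gap, which Section 4 applies to HMC before turning to lower bounds. Section 5 concludes, and the longer proofs are in the appendix.

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. For a random variable, $\|\cdot\|$ is its $L^2$ norm. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve only universal constants unless stated otherwise.

## 2 Hamiltonian Monte Carlo and non-smooth distributions

### 2.1 Hamiltonian Monte Carlo

Let $\pi\propto e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ convex. Let $p(x)\in\partial V(x)$ be any measurable choice of subgradient, and put $H(x,v)=V(x)+|v|^2/2$.

From $x_0$, HMC draws $v_0\sim\mathsf N(0,I)$ and applies $n$ integrator steps of size $h$. It accepts $x_n$ with probability
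$$\alpha=1\wedge e^{-\Delta H},\qquad \Delta H=H(x_n,v_n)-H(x_0,v_0).$$
The integration time is $t=nh$. Expectations below are taken with $x_0\sim\pi$. RWM with step size $\sigma$ is the same procedure with the map $(x,v)\mapsto(x+\sigma v,v)$.

#### 2.1.1 Leapfrog HMC

The standard step is
$$x'=x+hv-\tfrac{h^2}2p(x),\qquad v'=v-\tfrac h2\big(p(x)+p(x')\big).\tag{2.1}$$
Taking $n=1$ gives MALA.

#### 2.1.2 Random-kick HMC

For $\theta\in[0,1]$, consider the step
$$y=x+\theta hv,\qquad v'=v-hp(y),\qquad x'=y+(1-\theta)hv'.\tag{2.2}$$
*Random-kick HMC* uses independent uniform variables $\theta_0,\dots,\theta_{n-1}$ in successive steps. We denote its kernel by $\mathsf P_{n,h}$.

Both steps are compositions of shears, so they preserve volume. For (2.2), the map
$$\mathcal R:(x_0,v_0,\theta_0,\dots,\theta_{n-1})\mapsto(x_n,-v_n,1-\theta_{n-1},\dots,1-\theta_0)$$
is a volume-preserving involution. It preserves the measure $\alpha\,d\mathbb P$, so $\mathsf P_{n,h}$ is $\pi$-reversible. The same holds for any law of $(\theta_k)$ that is invariant under this reversal.

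### 2.2 Non-smooth distributions

We consider the log-concave members of the class of Liu and Tong (2026).

**Assumption 2.1.** The potential $V=U+g$ is convex, $\nabla U$ is $M$-Lipschitz, and $g$ is $L$-Lipschitz. Moreover, $\operatorname{Var}_\pi f\le C_{\rm PI}\|\nabla f\|^2$ for all locally Lipschitz $f$.

Throughout, we write
$$G=\sqrt{L^2+Md},\qquad T=\sqrt{C_{\rm PI}},\qquad \Lambda=GT.$$

Let $V_\varepsilon$ be the convolution of $V$ with a symmetric mollifier supported in a ball of radius $\varepsilon$. It is convex, has the same constants $M,L$, and satisfies $|V_\varepsilon-V|\le L\varepsilon+M\varepsilon^2$. Its Poincaré constant is therefore at most $(1+o(1))T^2$. We prove our estimates for such *smooth* potentials, uniformly in $\varepsilon$, and then pass to the limit.

The next lemma bounds the total amount of curvature that a test function can see.

**Lemma 2.2.** *Let $V$ be smooth and $\Gamma=G+|\nabla U|$, so that $|p|\le\Gamma$. For compactly supported Lipschitz $\varphi$ and $0<h\le1/G$,*
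$$\int\varphi^2(\Gamma^2+\Delta V)\,d\pi\lesssim G^2\|\varphi\|^2+\|\nabla\varphi\|^2,\tag{2.3}$$
$$\int\varphi^2(1\wedge h\Gamma)(\Gamma^2+\Delta V)\,d\pi\lesssim hG^3\|\varphi\|^2+\|\nabla\varphi\|^2.\tag{2.4}$$
*Moreover, $\sqrt d\le3\Lambda$ for every target satisfying Assumption 2.1.*

The proof is in Appendix A.1.

## 3 Frequency approach to the spectral gap

### 3.1 Spectral gap and cost

For a $\pi$-reversible kernel $\mathsf P$, let
$$\mathcal E_{\mathsf P}(f)=\frac12\iint(f(y)-f(x))^2\,\pi(dx)\mathsf P(x,dy),\qquad \operatorname{Gap}(\mathsf P)=\inf_f\frac{\mathcal E_{\mathsf P}(f)}{\operatorname{Var}_\pi f}.$$
A *mixture* draws the type and parameters of its move afresh at each iteration, independently of the state. Counting an RWM move as $n=1$, we define
$$\operatorname{Cost}(\mathsf P)=\mathbb E[n]/\operatorname{Gap}(\mathsf P).$$

In the rest of this section $V$ is smooth. The operator $A=-\Delta+p\cdot\nabla$ is self-adjoint on $L^2(\pi)$ with core $C_c^\infty$, and $\langle u,Au\rangle=\|\nabla u\|^2$. Convexity and Bochner's formula give (Bakry et al., 2014)
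$$\|\nabla^2u\|\le\|Au\|.\tag{3.1}$$
Fix a bounded $f$ with mean zero and $\|f\|=1$. Its mass above frequency $\omega$ is
$$a(\omega)=\big\|\mathbf 1_{[\omega,\infty)}(\sqrt A)f\big\|.$$

### 3.2 Consistency condition

We use the following condition in place of a close-coupling condition. It requires no uniform bound on the acceptance rate.

**Definition 3.1.** Put $\mathsf N(u)=\delta\|\nabla u\|+t\|Au\|$. A reversible kernel $\mathsf P$ is *$(t,\delta)$-consistent* if there is a symmetric bilinear form $\mathcal B$ on $L^2(\pi)$, with $0\le\mathcal B(\phi,\phi)\le\mathcal E_{\mathsf P}(\phi)$, such that for all $\phi\in L^2(\pi)$ and $u,\tilde u\in C_c^\infty$,
$$\mathcal B(u,u)\lesssim t^2\|\nabla u\|^2,\tag{C1}$$
$$|\mathcal B(\phi,u)|\lesssim t\|\phi\|\,\mathsf N(u),\tag{C2}$$
$$|2\mathcal B(\tilde u,u)-t^2\langle\nabla\tilde u,\nabla u\rangle|\lesssim t^2\big(\|\nabla\tilde u\|\mathsf N(u)+\mathsf N(\tilde u)\|\nabla u\|\big).\tag{C3}$$

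By density, these inequalities extend to the domain of $A$.

**Proposition 3.2.** *If $\mathsf P$ is $(t,\delta)$-consistent, then for all $\omega>0$ and $B\ge1$,*
$$a(\omega)\le C_*\left[\frac{\sqrt{\mathcal E_{\mathsf P}(f)}}{t\omega}+a(B\omega)+\frac{\delta}{t\omega}+B\delta+B^2t\omega\right],\tag{3.2}$$
*where $C_*\ge1$ is universal.*

*Proof.* Split $f=f_{\rm lo}+f_{\rm hi}$ at frequency $B\omega$. Let $f_0=\mathbf 1_{[\omega,B\omega)}(\sqrt A)f$ and $u=A^{-1}f_0$. Then
$$\langle\nabla f_{\rm lo},\nabla u\rangle=\|f_0\|^2,\qquad \|Au\|=\|f_0\|,\qquad \|\nabla u\|\le\|f_0\|/\omega.$$
Also $\|\nabla f_{\rm lo}\|\le B\omega$ and $\|Af_{\rm lo}\|\le B^2\omega^2$. Hence (C3) gives
$$t^2\|f_0\|^2\le2|\mathcal B(f,u)|+2|\mathcal B(f_{\rm hi},u)|+Ct^2(B\delta+B^2t\omega)\|f_0\|.$$
By Cauchy–Schwarz and (C1), $|\mathcal B(f,u)|\lesssim t\sqrt{\mathcal E_{\mathsf P}(f)}\,\|f_0\|/\omega$. By (C2), $|\mathcal B(f_{\rm hi},u)|\lesssim t\,a(B\omega)(\delta/\omega+t)\|f_0\|$. Divide by $t^2\|f_0\|$, and use $a(B\omega)\le1$ and $a(\omega)\le\|f_0\|+a(B\omega)$. ∎

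The useful feature of (3.2) is that the coefficient of $a(B\omega)$ does not grow with $B$.

### 3.3 High frequencies

The highest frequencies are controlled by RWM.

**Lemma 3.3.** *Let $\mathsf P_{\rm RWM}$ have step size $1/(16G\sqrt d)$. Then for all $\omega>0$,*
$$a(\omega)\lesssim\big(1+G\sqrt d/\omega\big)\sqrt{\mathcal E_{\mathsf P_{\rm RWM}}(f)}.$$

The proof is in Appendix A.2.

## 4 Spectral gap of Hamiltonian Monte Carlo for non-smooth distributions

### 4.1 Spectral gap of random-kick HMC

#### 4.1.1 Consistency condition

**Lemma 4.1.** *Let $V$ be smooth, $0<\delta\le1$ and $t=nh$. If*
$$n\ge\delta^{-2}(1+Gt)^{3/2},\tag{4.1}$$
*then $\mathsf P_{n,h}$ is $(t,\delta)$-consistent.*

The proof is in Appendix A.3.

#### 4.1.2 Spectral gap result

Fix a constant $K\ge2$. For $0\le j\le J:=\lceil3\log_2(3\Lambda)\rceil$, put
$$t_j=\frac{2^{-j}T}{K},\qquad n_j=\big\lceil K^5\,2^{j/4}(1+Gt_j)^{3/2}\big\rceil,\qquad h_j=\frac{t_j}{n_j}.$$
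With $W=\sum_{j=0}^J2^{j/4}\asymp\Lambda^{3/4}$, define
$$\mathsf P=\frac12\mathsf P_{\rm RWM}+\frac1{2W}\sum_{j=0}^J2^{j/4}\,\mathsf P_{n_j,h_j}.\tag{4.2}$$

**Theorem 4.2.** *There is a universal $K_0$ such that for every $K\ge K_0$ and every target satisfying Assumption 2.1, the kernel (4.2) has $\operatorname{Gap}(\mathsf P)\gtrsim\Lambda^{-3/4}$ and $\mathbb E[n]\lesssim\Lambda^{3/4}$. Consequently,*
$$\operatorname{Cost}(\mathsf P)\lesssim\big((L^2+Md)\,C_{\rm PI}\big)^{3/4}.$$
*The constants depend only on $K$.*

**Remark.** (1) Gaussian RWM is a positive operator, since the Gaussian kernel and $\pi(x)\wedge\pi(y)$ are positive semidefinite kernels. The spectrum of $\mathsf P$ thus lies in $[-1/2,1]$, and the gap controls convergence in $L^2(\pi)$.

(2) For the Bayesian Lasso, or logistic regression with a Laplace prior, the penalty $\lambda|x|_1$ has $L=\lambda\sqrt d$. The cost is $O((d(M+\lambda^2)C_{\rm PI})^{3/4})$. The RWM bound of Liu and Tong (2026) is $O(d(M+\lambda^2d)/m)$ under strong convexity.

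*Proof of Theorem 4.2.* The expected length satisfies
$$\mathbb E[n]\lesssim1+W^{-1}\sum_{j\le J}2^{j/2}\big(1+2^{-3j/2}\Lambda^{3/2}\big)\lesssim\Lambda^{3/2}/W.$$

For the gap, first replace $V$ by $V_\varepsilon$, keeping all parameters fixed. For small $\varepsilon$, the Poincaré inequality gives $a(\omega_0)=1$, where $\omega_0=1/(2T)$. Since $a$ is upper semicontinuous, some $\beta\in[1,(3\Lambda)^2]$ maximizes $\beta^{1/16}a(\beta\omega_0)$ on that interval. Put
$$\omega=\beta\omega_0,\qquad b=\beta^{-1/16}\le a(\omega).$$
Fix a universal $B$ with $C_*B^{-1/16}\le1/4$, and let $K_0=16C_*B^2$.

*Case I: $B\beta>(3\Lambda)^2$.* Since $3\Lambda\ge\sqrt d$, we have $\omega\ge G\sqrt d/B$. Lemma 3.3 gives $\mathcal E_{\mathsf P_{\rm RWM}}(f)\gtrsim b^2\gtrsim\Lambda^{-1/4}\gtrsim1/W$.

*Case II: $B\beta\le(3\Lambda)^2$.* By maximality, $C_*a(B\omega)\le a(\omega)/4$. Choose $j$ with $2^j\le\beta/b<2^{j+1}$. Then $0\le j\le J$ and
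$$b/(2K)\le t_j\omega\le b/K.$$
Condition (4.1) holds at level $j$ with $\delta=b^2/K^2$, because $\delta^{-2}=K^4\beta^{1/4}\le K^52^{j/4}$. The last three terms of (3.2) contribute at most $4C_*B^2b/K\le a(\omega)/4$. Therefore
$$\mathcal E_{\mathsf P_{n_j,h_j}}(f)\gtrsim(t_j\omega)^2b^2\gtrsim\beta^{-1/4}\gtrsim2^{-j/4}.$$

In both cases $\mathcal E_{\mathsf P}(f)\gtrsim W^{-1}\operatorname{Var}_\pi f$, uniformly in $\varepsilon$.

Now let $\varepsilon\to0$. By volume preservation, almost every numerical trajectory for $V$ has all its kicks at points $y$ where $V$ is differentiable. At such points, convexity gives $\nabla V_\varepsilon(y_\varepsilon)\to p(y)$ whenever $y_\varepsilon\to y$. The trajectories therefore converge almost surely. By dominated convergence, the inequality holds for $V$ and every bounded continuous $f$. Such functions are dense in $L^2(\pi)$. ∎

### 4.2 Spectral gap of leapfrog HMC

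#### 4.2.1 Accumulation of energy errors

For a potential and a volume-preserving bijection of its phase space, we have $\mathbb Ee^{-\Delta H}=1$. Define the *affinity*
$$\mathsf a=\mathbb Ee^{-\Delta H/2}=1-\tfrac12\mathbb E\big(1-e^{-\Delta H/2}\big)^2\le1.\tag{4.3}$$
Consider the convex, $2$-Lipschitz function
$$V_*(x)=\begin{cases}|x|+x^2/2,&|x|\le1,\\ 2|x|-1/2,&|x|>1.\end{cases}$$
A positive fraction of its leapfrog orbits gain energy at every crossing of the kink, which yields the following bound.

**Lemma 4.3.** *There are universal $\varepsilon_0,c\in(0,1)$ such that, whenever $\varepsilon_0/4\le nh^2\le\varepsilon_0$, the affinity of $n$ leapfrog steps for $V_*$ is at most $1-c$.*

The proof is in Appendix A.4.

#### 4.2.2 Spectral gap result

**Theorem 4.4.** *For all $L,T>0$ with $LT\ge C$, there is a target with a convex $L$-Lipschitz potential and Poincaré constant at most $T^2$, on which every mixture $\mathsf P$ of leapfrog HMC and RWM moves has*
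$$\operatorname{Cost}(\mathsf P)\ge cL^2T^2.$$

*Proof.* Let $S$ be a power of two. Take a product target with

- one coordinate $x^{(1)}$ with potential $|x|/S$;
- two coordinates with potential $|x|$;
- $2^i$ coordinates with potential $V_*(2^{-i}x)$, for each $0\le i\le\log_2S$.

The squared Lipschitz constant is at most $3+4\sum_i2^{-i}\le11$. By tensorization, the Poincaré constant is $O(S^2)$. After rescaling space, it suffices to prove $\operatorname{Cost}\gtrsim S^2$.

Let $f=\sin(x^{(1)}/S)$, whose variance is a universal constant. A proposal moves $x^{(1)}$ by at most $t|v^{(1)}|+t^2/S$. Use $\alpha\le e^{-\Delta H/2}$, independence of the coordinates, and Cauchy–Schwarz in the first coordinate. For a move with fixed parameters, this gives
$$\mathcal E(f)\lesssim\Big(1\wedge\frac{t^2}{S^2}\Big)\prod_{\text{other factors}}\mathsf a.\tag{4.4}$$
We show that $\mathcal E(f)\lesssim n/S^2$. Put $r=nh^2=t^2/n$.

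If $r\le\varepsilon_0$, the claim is immediate from (4.4).

If $\varepsilon_0<r\le\varepsilon_0S^2$, choose $i$ with $\varepsilon_0/4\le4^{-i}r\le\varepsilon_0$. Step size $h$ for $V_*(2^{-i}\cdot)$ is equivalent to step size $2^{-i}h$ for $V_*$. By Lemma 4.3, the product in (4.4) is at most $(1-c)^{2^i}\lesssim1/r$, as required.

If $r>\varepsilon_0S^2$, consider a coordinate with potential $|x|$. Almost surely $x_n\in x_0+tv_0+\frac{h^2}2\mathbb Z$, so
$$\mathsf a\lesssim\iint e^{-|x|/2-v^2/4}\sum_{k\in\mathbb Z}e^{-|x+tv+kh^2/2|/2}\,dv\,dx\lesssim\frac1t+\frac1{h^2}.$$
Together with $\mathsf a\le1$, this gives $\mathsf a\lesssim1/h$. The two such coordinates contribute $O(h^{-2})=O(n/r)=O(n/S^2)$.

For RWM, (4.4) holds with $t=\sigma$. The same integral with only $k=0$ gives $\mathsf a\lesssim1/\sigma$, so $\mathcal E(f)\lesssim1/S^2$. Averaging over the mixture gives $\operatorname{Gap}(\mathsf P)\lesssim\mathbb E[n]/S^2$. ∎

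### 4.3 Optimality of the exponent 3/4

**Theorem 4.5.** *There is a universal $c_1>0$ with the following property. For all $L,T>0$ with $LT\ge C$, there is a target with a convex $L$-Lipschitz potential and Poincaré constant at most $T^2$, on which*
$$\operatorname{Cost}(\mathsf P)\ge c\left(\frac{L^2T^2}{\log(LT)}\right)^{3/4}$$
*for every mixture $\mathsf P$ of RWM moves and HMC moves built from (2.2) with $nh\le c_1T$. The kick times may have any state-independent, reversal-invariant joint law.*

The proof is in Appendix A.5. The kernel (4.2) belongs to this family when $K\ge1/c_1$.

## 5 Conclusion

On non-smooth log-concave targets, the benefit of HMC depends on the integrator. Leapfrog errors can add coherently and force a diffusive cost, even if the step size is randomized between trajectories. Randomizing the kick within each step gives the exponent $3/4$.

Our lower bounds concern the stated families with identity mass matrix, and are not oracle lower bounds. Theorem 4.5 loses a logarithm and restricts the integration time. We do not claim that the term $Md$ in Theorem 4.2 is optimal, and we have not optimized the mixture (4.2) for practical use.

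## Appendix A. Deferred proofs

### A.1 Proof of Lemma 2.2

Integration by parts gives
$$\int\varphi^2\,\nabla U\cdot p\,d\pi=\int(\varphi^2\Delta U+2\varphi\nabla\varphi\cdot\nabla U)\,d\pi.$$
Let $X=\|\varphi\nabla U\|$. Since $|p-\nabla U|\le L$ and $\Delta U\le Md$,
$$X^2\le(L\|\varphi\|+2\|\nabla\varphi\|)X+Md\|\varphi\|^2.$$
Hence $\|\Gamma\varphi\|\le3G\|\varphi\|+2\|\nabla\varphi\|$. Combined with
$$\int\varphi^2\Delta V\,d\pi=\int(\varphi^2|p|^2-2\varphi\nabla\varphi\cdot p)\,d\pi,$$
this proves (2.3).

Next, let $\chi=(1\wedge h\Gamma)^{1/2}$. Then $|\nabla\chi|^2\le hM^2/G\le hG^3$ and $G^2\chi^2\le hG\,\Gamma^2$. Applying (2.3) to $\chi\varphi$ bounds the left side of (2.4) by a constant times
$$hG\|\Gamma\varphi\|^2+hG^3\|\varphi\|^2+\|\nabla\varphi\|^2.$$
A second application of (2.3) gives (2.4).

Finally, letting $\varphi\uparrow1$ gives $\|p\|\le3G$. Thus
$$d=\mathbb E_\pi[p\cdot(x-\mathbb E_\pi x)]\le3G\sqrt{d\,C_{\rm PI}}.$$
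For non-smooth $V$, apply this to $V_\varepsilon$ and let $\varepsilon\to0$. ∎

### A.2 Proof of Lemma 3.3

We smooth $f$ by a kernel dominated by RWM, an idea also used in arXiv:2612.42881. Liu and Tong (2026, proof of Lemma 4.1) show that RWM accepts with probability at least $3/8$ from every point when
$$\sigma\le d^{-1/2}\min\{(2\sqrt M)^{-1},(16L)^{-1}\}.$$
Our step size satisfies this condition. Let $q$ be the proposal density and
$$k(x,y)=q(x,y)\frac{\pi(y)}{\pi(x)+\pi(y)}.$$
This lies between $\alpha q/2$ and $\alpha q$, so $\int k(x,y)\,dy\ge3/16$. Let $\mathsf S$ be the Markov kernel obtained by normalizing $k$.

For a unit vector $e$, the derivative $e\cdot\nabla\mathsf Sf(x)$ is the covariance under $\mathsf S(x,\cdot)$ of $f$ and $e\cdot\nabla_x\log k$. Moreover,
$$|e\cdot\nabla_x\log k|\le|e\cdot(y-x)|/\sigma^2+|p(x)|.$$
Put $F(x)^2=\int(f(y)-f(x))^2\,\mathsf P_{\rm RWM}(x,dy)$, so that $\|F\|^2=2\mathcal E_{\mathsf P_{\rm RWM}}(f)$. Cauchy–Schwarz gives
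$$|\mathsf Sf-f|\lesssim F,\qquad|\nabla\mathsf Sf|\lesssim(\sigma^{-1}+|p|)F.$$
For $u\in C_c^\infty$, apply (2.3) to $|\nabla u|$ and use (3.1) to obtain
$$\big\||p||\nabla u|\big\|\lesssim G\|\nabla u\|+\|Au\|.\tag{A.1}$$
Therefore
$$\langle f,Au\rangle=\langle f-\mathsf Sf,Au\rangle+\langle\nabla\mathsf Sf,\nabla u\rangle\lesssim\|F\|\big(\|Au\|+G\sqrt d\,\|\nabla u\|\big).$$
Extend this to the domain of $A$ and take $u=A^{-1}\mathbf 1_{[\omega,\infty)}(\sqrt A)f$. ∎

### A.3 Proof of Lemma 4.1

Condition (4.1) implies
$$nh^3G^3\le\delta^4,\qquad nh^2\le\delta^2t^2,\qquad hG\le\delta.\tag{A.2}$$
We repeatedly use the following change of variables. If $Z\sim\pi\otimes\mathsf N(0,I)$, $\Psi$ is a volume-preserving bijection and $F\ge0$, then
$$\mathbb E\big[F(\Psi Z)\,\mathbf 1\{H(\Psi Z)\le H(Z)+1\}\big]\le e\,\mathbb EF(Z).\tag{A.3}$$

**Step 1: the errors of one step.** For $0\le s\le h$, let $Z^\theta_s=(z_s,v_s)$ be the path of (2.2). It equals $(x+sv,v)$ for $s\le\theta h$, and $(y+(s-\theta h)v',v')$ afterwards. In particular, $Z^1$ is the straight path ending at $\bar x=x+hv$. Each map $(x,v)\mapsto Z_s^\theta$ preserves volume.

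On phase space, define
$$\zeta=h\,(v\cdot p,\ p),\qquad\dot\zeta=h\,(v^\top\nabla^2V\,v,\ \nabla^2V\,v).$$
Thus $\dot\zeta$ is the derivative of $\zeta$ along straight motion. Put
$$Y^\theta=\int_0^h|\zeta||\dot\zeta|(Z_s^\theta)\,ds,\qquad Q^0=|\zeta(x,v)|^4+Y^1,\qquad Q=Q^0+Y^\theta.$$
Note that $Q^0$ does not depend on $\theta$. Call the step *regular* if $Q\le c_0:=10^{-4}$.

During straight motion, $|\zeta|^2$ changes at rate at most $2|\zeta||\dot\zeta|$, and $H$ at rate at most $|\zeta|/h$. At the kick, $\zeta$ changes by at most $|\zeta|^2$, and $H$ by at most $|\zeta|+|\zeta|^2/2$. Hence, if $|\zeta(x,v)|^4\le c_0$, then
$$|\zeta(Z_s^\theta)|\le\tfrac14,\qquad|H(Z^\theta_s)-H(x,v)|\le1\tag{A.4}$$
as long as $\int_0^s|\zeta||\dot\zeta|\le c_0$. On a regular step, this holds along all of $Z^\theta$ and $Z^1$.

For vectors $a,b$, we have $(|a|a-|b|b)\cdot(a-b)\ge\frac12(|a|+|b|)|a-b|^2$. Differentiating $|\gamma|\gamma$ along a Lipschitz curve $\gamma$ from $a$ to $b$ therefore gives
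$$|a-b|^2\le(|a|+|b|)|a-b|\le4\int|\gamma||\dot\gamma|.\tag{A.5}$$
Define
$$\mathsf e=\int_0^h\big(p(x+sv)-p(y)\big)ds,\qquad\mathsf m=v\cdot\mathsf e+(\theta-\tfrac12)h^2|p(x)|^2.$$
Both have mean zero over $\theta$. We claim that
$$|\mathsf e|^2\le4Q^0,\qquad\mathsf m^2\le8Q^0,\qquad|H(x',v')-H(x,v)-\mathsf m|\le6Q.\tag{A.6}$$
The first two bounds follow from (A.5) along $Z^1$. For the third, write
$$H(x',v')-H(x,v)=v\cdot\mathsf e+V(x')-V(\bar x)+\tfrac{h^2}2|p(y)|^2.$$
Since $x'=\bar x-(1-\theta)h^2p(y)$, convexity places $V(x')-V(\bar x)$ between
$$-(1-\theta)h^2p(y)\cdot p(\bar x)\quad\text{and}\quad-(1-\theta)h^2p(y)\cdot p(x').$$
Apply (A.5) to the continuous curves $s\mapsto hp(z_s)$. Replacing $p(\bar x)$ or $p(x')$ by $p(y)$ costs at most $4Q$. Replacing $|p(y)|^2$ by $|p(x)|^2$ afterwards costs at most $2Q$. This proves (A.6).

**Step 2: the weighted size of $Q$.** For compactly supported Lipschitz $\varphi$, we show that
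$$\mathbb E[\varphi(x)^2(Q\wedge c_0)]\lesssim\mathcal L(\varphi):=h^3G^3\|\varphi\|^2+h^2\|\nabla\varphi\|^2.\tag{A.7}$$
Because $\nabla^2V\succeq0$, Gaussian moment formulas give
$$\mathbb E_v|\zeta|^2=2h^2|p|^2,\qquad\mathbb E_v|\zeta|^4\lesssim h^4|p|^4,\qquad\mathbb E_v|\dot\zeta|^2\le4h^2(\Delta V)^2.$$
In particular, $\mathbb E_v(1\wedge|\zeta|^4)\lesssim(1\wedge h\Gamma)h^2\Gamma^2$, so (2.4) handles the term $|\zeta(x,v)|^4$.

It remains to bound $Y^\theta\wedge c_0$ on $\{|\zeta(x,v)|^4\le c_0\}$, for each fixed $\theta\in[0,1]$. Let $s_*$ be the first time the integral defining $Y^\theta$ reaches $c_0$, or $h$ if it never does. Then
$$\varphi(x)^2(Y^\theta\wedge c_0)\le2\int_0^{s_*}\varphi(z_s)^2|\zeta||\dot\zeta|\,ds+2h\int_0^{s_*}(v_s\cdot\nabla\varphi(z_s))^2ds.$$
By (A.3) and (A.4), the expectation is at most a constant times
$$h\,\mathbb E\big[\varphi^2(1\wedge|\zeta|)|\dot\zeta|\big]+h^2\|\nabla\varphi\|^2\lesssim h^2\int\varphi^2(1\wedge h\Gamma)\Delta V\,d\pi+h^2\|\nabla\varphi\|^2.$$
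Now (2.4) proves (A.7). By (A.2),
$$n\mathcal L(\varphi)\le\delta^2\big(\delta^2\|\varphi\|^2+t^2\|\nabla\varphi\|^2\big).\tag{A.8}$$

**Step 3: the weighted probability of failure.** A subscript $k$ refers to the step starting from $(x_k,v_k)$. Let
$$\mathcal G_k=\{Q_i\le c_0\text{ for }i<k,\quad|H_i-H_0|\le\delta\text{ for }i\le k\}.$$
This event is determined before $\theta_k$ is drawn. On $\mathcal G_k$, (A.3) transfers every one-step estimate to step $k$. In particular,
$$O_\varphi:=\sum_{k<n}\mathbf 1_{\mathcal G_k\cap\{Q_k\le c_0\}}|\varphi(x_{k+1})-\varphi(x_k)|\quad\text{satisfies}\quad\|O_\varphi\|\lesssim t\|\nabla\varphi\|.\tag{A.9}$$

Put $\mathcal A_k=\mathcal G_k\cap\{|\varphi(x_k)|\ge|\varphi(x_0)|/2\}$, and define
$$\Sigma=\sum_{k<n}\mathbf 1_{\mathcal A_k}(Q_k\wedge c_0),\qquad\mathcal M_k=\sum_{i<k}\mathbf 1_{\mathcal A_i\cap\{Q^0_i\le c_0\}}\mathsf m_i.$$
The process $\mathcal M$ is a martingale. By (A.6), (A.7) and Doob's inequality,
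$$\mathbb E\Big[\varphi(x_0)^2\Big(\Sigma+\max_{k\le n}\mathcal M_k^2\Big)\Big]\lesssim n\mathcal L(\varphi).$$

Suppose that $O_\varphi\le|\varphi(x_0)|/2$, $\Sigma<c_0\delta$ and $\max_k|\mathcal M_k|\le\delta/2$. Then $\mathcal G_n$ holds by induction. Indeed, $\mathcal G_k$ implies $\mathcal A_0,\dots,\mathcal A_k$, hence $Q_k<c_0$ and
$$|H_{k+1}-H_0|\le|\mathcal M_{k+1}|+6\Sigma\le\delta.$$
Markov's inequality, (A.8) and (A.9) therefore give
$$\mathbb E[\varphi(x_0)^2\mathbf 1_{\mathcal G_n^c}]\lesssim\delta^2\|\varphi\|^2+t^2\|\nabla\varphi\|^2.\tag{A.10}$$

Let $\mathcal G=\mathcal G_n\cap\mathcal R\mathcal G_n$. On $\mathcal G_n\setminus\mathcal G$, we have $\varphi(x_0)^2\le2O_\varphi^2+2\varphi(x_n)^2$. Changing variables by $\mathcal R$ gives
$$\mathbb E[\varphi(x_n)^2\mathbf 1_{\mathcal G_n\setminus\mathcal G}]\le e\,\mathbb E[\varphi(x_0)^2\mathbf 1_{\mathcal G_n^c}].$$
So (A.10) also holds for $\mathcal G$. Put $\varpi=\alpha\mathbf 1_{\mathcal G}$, so that $0\le1-\varpi\le\delta+\mathbf 1_{\mathcal G^c}$. Taking $\varphi=|\nabla u|$ and using (3.1), we obtain
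$$\big\|(1-\varpi)|\nabla u(x_0)|\big\|\lesssim\mathsf N(u).\tag{A.11}$$

**Step 4: Taylor expansion along the trajectory.** Let $w=v\cdot\nabla u$ and $D=v^\top\nabla^2u\,v-p\cdot\nabla u$. Then
$$\|D\|^2=2\|\nabla^2u\|^2+\|Au\|^2\le3\|Au\|^2.$$
A direct calculation gives
$$\begin{aligned}
w(x',v')-w(x,v)={}&\mathsf e\cdot\nabla u(x)+\int_0^hD(x+sv,v)\,ds\\
&+\int_0^hp(x+sv)\cdot\big(\nabla u(x+sv)-\nabla u(x)\big)ds\\
&-hp(y)\cdot\big(\nabla u(\bar x)-\nabla u(x)\big)+v'\cdot\big(\nabla u(x')-\nabla u(\bar x)\big).
\end{aligned}$$
On the event that the step is regular, every term except the first has $L^2$ norm $O(h\|Au\|)$:

- For the second term, this follows from (A.3).
- Since $h|p|\le1$ on the path, the third and fourth terms are each at most $\int_0^h|\nabla^2u(x+sv)v|\,ds$. Apply (A.3) and (3.1).
- For the fifth, let $(x^\rho,v^\rho)=(1-\rho)(\bar x,v)+\rho(x',v')$. This is step (2.2) with the kick multiplied by $\rho$, so it preserves volume. Convexity of $H$ gives $H(x^\rho,v^\rho)\le H(x,v)+1$. Since $|x'-\bar x|\le h$ and $|v'-v^\rho|\le1$, the term is at most $h\int_0^1(|\nabla^2u(x^\rho)v^\rho|+|\nabla^2u(x^\rho)|)\,d\rho$. Apply (A.3) again.

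On $\mathcal G_n$, the first terms sum to the martingale
$$\sum_{i<k}\mathbf 1_{\mathcal G_i\cap\{Q_i^0\le c_0\}}\,\mathsf e_i\cdot\nabla u(x_i).$$
By (A.6)–(A.8), its second moment is $O(n\mathcal L(|\nabla u|))=O(\mathsf N(u)^2)$. Hence
$$\|\mathbf 1_{\mathcal G_n}(w_k-w_0)\|\lesssim\mathsf N(u),\qquad k\le n.$$

Within one step, $u(x')-u(x)=\int_0^hw(Z_s^\theta)\,ds$, and
$$|w(Z_s^\theta)-w(x,v)|\le\int_0^h|v_r^\top\nabla^2u(z_r)v_r|\,dr+h|p\cdot\nabla u|(y).$$
By (A.1)–(A.3), on a regular step the right side has $L^2$ norm $O(h\|Au\|+hG\|\nabla u\|)=O(\mathsf N(u))$. Summing over the steps gives
$$R_u:=u(x_n)-u(x_0)-tw_0,\qquad\|\mathbf 1_{\mathcal G_n}R_u\|\lesssim t\,\mathsf N(u).\tag{A.12}$$

**Step 5: the bilinear form.** Write $[u]=u(x_n)-u(x_0)$ and define $\mathcal B(\phi,u)=\frac12\mathbb E(\varpi[\phi][u])$. Since $0\le\varpi\le\alpha$, we have $0\le\mathcal B(\phi,\phi)\le\mathcal E_{\mathsf P_{n,h}}(\phi)$. Condition (C1) follows from (A.9).

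The measure $\varpi\,d\mathbb P$ is $\mathcal R$-invariant, and $\mathbb E(w_0\mid x_0)=0$. Hence
$$\mathcal B(\phi,u)=-\mathbb E\big(\varpi\phi(x_0)[u]\big)=-\mathbb E\big(\varpi\phi(x_0)R_u\big)+t\,\mathbb E\big((1-\varpi)\phi(x_0)w_0\big).$$
Given $x_0$, the variable $w_0$ is $|\nabla u(x_0)|$ times a standard Gaussian. Thus Cauchy–Schwarz, (A.11) and (A.12) prove (C2).

Finally, with $\tilde w=v\cdot\nabla\tilde u$, we have $\mathbb E(\tilde w_0w_0)=\langle\nabla\tilde u,\nabla u\rangle$, and
$$2\mathcal B(\tilde u,u)-t^2\langle\nabla\tilde u,\nabla u\rangle=-t^2\mathbb E\big((1-\varpi)\tilde w_0w_0\big)+t\,\mathbb E(\varpi\tilde w_0R_u)+\mathbb E(\varpi R_{\tilde u}[u]).$$
The same estimates and (A.9) prove (C3). ∎

### A.4 Proof of Lemma 4.3

Since $h\le\sqrt{\varepsilon_0}$, we may assume that $h$ is small. All orbits below stay in $|x|<1$, where leapfrog satisfies
$$x_{k+1}-2x_k+x_{k-1}=-h^2(x_k+\operatorname{sgn}x_k),\qquad v_k=\frac{x_{k+1}-x_{k-1}}{2h}.$$

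**Arcs.** Define $\vartheta=h+O(h^3)$ by $2\sin(\vartheta/2)=h$. While $x_k$ keeps its sign, and for one more index on each side,
$$x_k=\pm\big[\cos\vartheta(k-s)-1-\nu\sin\vartheta(k-s)\big].$$
We call $\nu$ the speed of this arc and $s\in\mathbb R$ its end time. Its preceding zero is at $s-I$, where $I=2\vartheta^{-1}\arctan\nu$. We only use $\nu\in[1/2,2/3]$. At indices inside the arc,
$$H(x_k,v_k)=\nu^2/2+O(h^2).\tag{A.13}$$

**Crossings.** Let $\phi\in(0,1)$ be the fractional part of $s$. The next arc has a speed $\nu'$ and a start time $s+\tau$. It agrees with the current arc at the two integers adjacent to $s$:
$$1-\cos\vartheta r+\nu\sin\vartheta r=\cos\vartheta(r-\tau)-1+\nu'\sin\vartheta(r-\tau),\qquad r\in\{-\phi,1-\phi\}.$$
After division by $\vartheta$, this system is smooth at $\vartheta=0$, where it has the non-degenerate solution $(\nu',\tau)=(\nu,0)$. The implicit function theorem gives $\tau=O(h)$ and
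$$(\nu'-\nu)r-\nu\tau=\vartheta r^2+O(h^2).$$
Subtracting the two equations yields
$$\nu'=\nu+\vartheta(1-2\phi)+O(h^2).\tag{A.14}$$
With $\kappa=4/(1+\nu^2)\in[36/13,16/5]$, it follows that
$$I'=I+\kappa(\tfrac12-\phi)+O(h),\qquad s'=s+I'+O(h).$$

**Stability.** Let $\phi_*(\nu)=\frac12-\frac1\kappa\in[\frac5{36},\frac3{16}]$. Put $\xi=\phi-\phi_*(\nu)$, and let $\eta$ be $I$ minus its nearest integer. If $|\xi|,|\eta|\le1/100$, the preceding formulas give
$$\eta'=\eta-\kappa\xi+O(h),\qquad\xi'=\xi+\eta'+O(h).$$
The linear part of this map preserves the quadratic form
$$q_\nu(\xi,\eta)=\kappa\xi^2-\kappa\xi\eta+\eta^2,$$
which is uniformly positive definite in our range of $\kappa$. Since $\nu'-\nu=O(h)$, the quantity $\sqrt{q_\nu(\xi,\eta)}$ increases by at most $O(h)$ per crossing.

Each arc lasts $\Theta(1/h)$ steps, so there are $O(1+nh)$ crossings. The total increase of $\sqrt q$ and the total change of $\nu$ are thus $O(h+nh^2)=O(\sqrt{\varepsilon_0})$.

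Choose a small universal $r_0$, and then $\varepsilon_0$ small enough. By induction, an orbit whose first arc satisfies
$$\nu\in[0.55,0.6],\qquad|\xi|,|\eta|\le r_0,\qquad0<s<n\wedge\lfloor1/(2h)\rfloor\tag{A.15}$$
keeps $|\xi|,|\eta|\le1/100$ and $\nu\in[1/2,2/3]$ for all $n$ steps. It makes at least $c(1+nh)$ crossings. At each one $\phi<1/5$, so (A.14) raises $\nu$ by at least $h/2$. By (A.13), $\Delta H\gtrsim nh^2\ge\varepsilon_0/4$.

**Probability.** Since $dI/d\nu\asymp1/h$, the condition $|\eta|\le r_0$ holds on a fixed fraction of the speeds in (A.15). The condition $|\xi|\le r_0$ holds on a fixed fraction of each unit interval of $s$. The admissible pairs $(\vartheta s,\nu)$ thus have area at least $c(1\wedge nh)\ge c\sqrt{\varepsilon_0}/2$.

For a positive first arc,
$$x_0=\cos\vartheta s-1+\nu\sin\vartheta s,\qquad v_0=\cos(\vartheta/2)(\sin\vartheta s-\nu\cos\vartheta s).$$
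This map is injective on the admissible pairs, with Jacobian of modulus $\nu\cos(\vartheta/2)$. Its image lies in a bounded set, where the stationary density is bounded below. So (A.15) has probability bounded below by a universal constant, and (4.3) completes the proof. ∎

### A.5 Proof of Theorem 4.5

Let $S$ be a large power of two. We construct a target with $L^2\lesssim\log S$ and Poincaré constant $O(S^2)$, on which every admissible mixture with $t\le S$ has cost $\gtrsim S^{3/2}$. Rescaling space, with $S\asymp LT/\sqrt{\log(LT)}$, then proves the theorem. All estimates hold for each fixed sequence $(\theta_k)$.

**Step 1: one particle in a box.** Let $C_0\ge1$ be a universal constant chosen below, and let $R=12C_0S$. Consider the potential $\lambda(|x|-R)_+$ with $\lambda\ge1/S$, and suppose that $\lambda h\le2C_0$.

A particle that has been outside $[-R,R]$ for time $r$ has received between $r/h-2$ and $r/h+2$ kicks during that excursion. If it left with speed $v$, its distance from the box is therefore at most
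$$(v+2\lambda h)r-\lambda r^2/2.$$
So the excursion lasts at most $2(v+2\lambda h)/\lambda$ and has depth at most $(v+2\lambda h)^2/(2\lambda)$. It raises the speed by at most $6\lambda h\le12C_0$.

For a particle starting inside, let $v_{\max}$ be its largest speed up to time $S$. It makes at most $1+v_{\max}S/(2R)$ excursions. Hence $v_{\max}\le2|v_0|+24C_0$.

If $|v_0|\le r$ with $r\ge1$, then whenever this particle is outside, it lies in a fixed phase-space set of area $O(r^3/\lambda)$. Use volume preservation and the bound $O(e^{-v_0^2/2}/R)$ on the initial density, and sum over integers $r$. The probability of starting outside is at most $1/(\lambda R)$. Thus, at every fixed time up to $S$,
$$\mathbb P(\text{outside})\lesssim1/(\lambda R).\tag{A.16}$$

We next show that
$$1-\mathsf a\gtrsim\frac tR(1\wedge\lambda h)^2\qquad\text{if }\lambda t\ge C_0.\tag{A.17}$$
Consider particles starting inside, within distance $t/2$ of the right wall, with
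$$v_0\in[1,2],\qquad\operatorname{dist}(2v_0,\lambda h\mathbb Z)\ge(1\wedge\lambda h)/8.$$
The last condition holds on at least half of $[1,2]$. So this event has probability at least $c_2t/R$, with $c_2$ independent of $C_0$.

By (A.3), the probability of ending outside with $|\Delta H|\le1$ is at most $e/(\lambda R)$. Take $C_0\ge2e/c_2$, so that this is at most $c_2t/(2R)$.

Every remaining particle either has $|\Delta H|>1$, or ends inside after hitting the right wall. In the latter case it is too slow to have reached the left wall, so $v_n=v_0-j\lambda h<0$ for an integer $j$. Then
$$|\Delta H|=\tfrac12(|v_n|+v_0)\,|j\lambda h-2v_0|\ge(1\wedge\lambda h)/16.$$
Now (4.3) gives (A.17).

**Step 2: a Lipschitz block.** Let $\ell=C_1\log S$, $N=\lceil\ell\lambda R\rceil$ and $k=\lceil C_2\ell\rceil$, with $C_1,C_2$ large universal constants. On $\mathbb R^N$, define
$$V_\lambda(x)=\lambda\max_{|\mathcal I|\le k}\sum_{i\in\mathcal I}(|x_i|-R)_+.$$
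This function is convex and $\lambda\sqrt k$-Lipschitz. It is at most the product potential $\bar V_\lambda=\lambda\sum_i(|x_i|-R)_+$. The two agree when at most $k$ coordinates are outside.

On the remaining set, integrate over the $k$ largest excesses $r_1,\dots,r_k$. The integral of $e^{-V_\lambda}$ there is at most
$$(2R)^N\binom Nk R^{-k}\int_{\mathbb R_+^k}e^{-\lambda\sum_ir_i+N\min_ir_i/R}\,dr\le(2R)^N\Big(\frac{2eN}{k\lambda R}\Big)^k\le(2R)^Ne^{-k}.$$
Here we used $N/(kR)\le\lambda/2$. The two Gibbs measures are therefore within $e^{-k}$ in total variation.

Log-concave measures within total variation distance $1/2$ have Poincaré constants comparable up to a universal factor (Milman, 2009). Hence the block has Poincaré constant $O(R^2)=O(S^2)$.

Suppose that $n\le S^2$ and $\lambda h\le2C_0$. Under the product dynamics, (A.16) and independence show that more than $k$ coordinates are outside at a given time with probability at most $(C\ell/k)^k\le e^{-k}$.

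Take a union bound over the kick times and the two endpoints. Except on an event of probability $O(S^{-4})$ under either Gibbs measure, the trajectories and endpoint energies for $V_\lambda$ and $\bar V_\lambda$ coincide. By Cauchy–Schwarz, the exceptional event contributes $O(S^{-2})$ to the affinity. Since $V_\lambda$ has the larger normalizing constant, (A.17) gives
$$\mathsf a_{\rm block}\le\exp\big(-c\,\ell\lambda t(1\wedge\lambda h)^2\big)+O(S^{-2})\qquad\text{if }\lambda t\ge C_0.\tag{A.18}$$

**Step 3: the target.** Take the first three coordinates from the proof of Theorem 4.4, and one independent block for each $\lambda\in\{1,\frac12,\dots,\frac1S\}$. The squared Lipschitz constant is $O(k)=O(\log S)$, and the Poincaré constant is $O(S^2)$.

For $f=\sin(x^{(1)}/S)$, we show that every move has $\mathcal E(f)\lesssim n/S^{3/2}$. This was already shown for RWM, and it is trivial if $n>S^2$. Otherwise, use (4.4) with the block having the largest $\lambda$ such that $\lambda h\le2C_0$. Such a block exists because $h\le S$.

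- If $\lambda<1$, then $\lambda t\ge\lambda h>C_0$. For $C_1$ large, (A.18) is $O(S^{-2})$.
- If $\lambda=1$ and $t<C_0$, then (4.4) is $O(S^{-2})$.
- If $\lambda=1$ and $t\ge C_0$, then $h\le2C_0$, so the exponential in (A.18) is $O((th^2)^{-1/2})=O(n/t^{3/2})$. Thus $\mathcal E(f)\lesssim n\sqrt t/S^2+S^{-2}\lesssim n/S^{3/2}$.

Averaging over the mixture gives $\operatorname{Gap}(\mathsf P)\lesssim\mathbb E[n]/S^{3/2}$. ∎
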